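# LEAST-NORM PRIMAL SOLUTION OF A LINEAR PROGRAM WITH MANY CONSTRAINTS AS A RANDOMIZED UNCONSTRAINED MINIMIZATION PROBLEM IN FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a linear program have $n$ nonnegative variables, $m$ inequality constraints and arbitrary real data, and let $0<\delta<1$. We construct a convex, parameter-free function with a Lipschitz continuous gradient in $O(n^4\log^2(2m/\delta))$ variables, in place of the $m+n+1$ variables of Mangasarian's reformulation. Its formula contains random integers drawn independently of the data. For every draw, any minimizer gives exactly the primal solution whose variables and slacks have least 2-norm, together with an optimal dual solution. There is no minimizer if the program is unsolvable, and there is one with probability at least $1-\delta$ if it is solvable. The least-norm dual solution follows from a second minimization in $n$ variables.

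The construction leaves the class of functions used by Mangasarian, and this is necessary. A linear function plus squared plus-functions, with coefficients rational in the data, needs $m+n$ variables to detect solvability in this way.

AMS (MOS) Subject Classifications: 90C05, 90C25, 68W20

Key Words: Linear programming, Unconstrained minimization, Least-norm solution, Random sampling

## SIGNIFICANCE AND EXPLANATION

Many linear programs have few unknowns and a very large number of constraints. The smallest solution of such a program can be found at the bottom of a smooth convex function, but the known functions spend one variable on each constraint. We show that, if an arbitrarily small chance of having no minimizer is accepted, the number of variables need only grow like the square of the logarithm of the number of constraints. A minimizer never gives a wrong or approximate answer.

## 1. Introduction

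When a linear program is turned into an unconstrained problem, its multipliers normally become variables. This is costly when the constraints far outnumber the unknowns, although only a few constraints are needed to determine the solution. In this work we show that the cost can be reduced to a polylogarithmic one without giving up convexity, smoothness or exactness, and without a penalty parameter.

We consider the linear program

$$\text{maximize } c^Tx\quad\text{subject to}\quad y=b-Ax,\quad (x,y)\ge0, \tag{1}$$

where $A$ is a real $m\times n$ matrix with rows $A_j$ and $m,n\ge1$, and its dual

$$\text{minimize } b^Tu\quad\text{subject to}\quad v=A^Tu-c,\quad (u,v)\ge0. \tag{2}$$

When they are solvable, $(\bar x,\bar y)$ and $(\bar u,\bar v)$ denote their solutions of least 2-norm. Throughout, $\|\cdot\|$ is the 2-norm of a vector or the Frobenius norm of a matrix. The operation $(\cdot)_+$ replaces the negative components of a vector, or the negative eigenvalues of a symmetric matrix, by zero.

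Mangasarian [10, Theorem 1] proved that (1) is solvable exactly when the function

$$b^Tr_2-c^Tr_1+\tfrac12\big\|(\alpha c-A^Tr_2,\ Ar_1-\alpha b,\ -r_1,\ -r_2)_+\big\|^2 \tag{3}$$

of the $m+n+1$ variables $(r_1,r_2,\alpha)$ has a minimizer. At any minimizer the vector inside the norm equals $(\bar x,\bar u,\bar v,\bar y)$. Later reformulations [9,11] use fewer variables, but need a parameter beyond an unknown threshold. They also keep one variable for each constraint of the program whose least-norm solution is sought. The merit function of [12] is parameter-free and twice differentiable, but it contains all primal and dual variables and does not select a least-norm solution. I know of no earlier exact, smooth, convex formula for $\bar x$ in $o(m)$ variables.

Our principal result (Theorem 1) is that $\bar x$ can be obtained from the problem

$$\underset{w\in \mathbb R^\nu}{\text{minimize}}\ F(w),\qquad \nu=O\big(n^4\log^2(2m/\delta)\big), \tag{4}$$

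where

$$F(w):=\tfrac12\sum_i\big\|(-M_i(w))_+\big\|^2+\sum_i\psi(\Xi_i(w)),\qquad \psi(s):=\tfrac12(s_+)^2-\tfrac12((s-1)_+)^2. \tag{5}$$

The $M_i$ are symmetric matrices of order at most three, affine in $w$, and the $\Xi_i$ are explicit convex functions. The formula contains random integers, and $\delta$ bounds the probability that (4) has no solution although (1) has one.

A count of variables means nothing without a restriction on the formula, since $\|x-\bar x\|^2$ has only $n$. Like (3), the function $F$ is continuous in the data and is evaluated in one pass over the rows of $(A,b)$, with no optimization subproblem. It is parameter-free in the same sense as (3): none of its constants has to be adjusted to $A$, $b$ or $c$.

The reduction has a price. It is a gain only when $m$ is large compared with $n^4$, and the existence of a minimizer is only highly probable. The minimum value is zero, so it does not reveal the least norm as that of (3) does. The least-norm dual solution needs a second minimization (Corollary 1). Finally, $F$ is not a piecewise quadratic of the form (3). We show (Theorem 2) that within that form the number $m+n+1$ cannot be lowered by more than one, even by randomization.

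The proof borrows several ideas. The reweighting of violated constraints is Clarkson's [4], analyzed as in [7]. Streaming and sketching versions of it appear in [1,3]. Isolating one item by sampling at geometric rates is a standard streaming device [5]. Convexifying by a quadratic that vanishes on the feasible set goes back to Hammer and Rubin [8]. Forcing an equation through a zero diagonal entry of a semidefinite matrix is the mechanism of Ramana's dual [13]. What is new here is their combination into one convex function in which no variable is attached to an individual constraint.

## 2. The least-norm primal solution as an unconstrained minimization problem in few variables

We begin with relaxations of (1) in homogeneous coordinates. Put $d:=n+1$, number the components of vectors in $\mathbb R^d$ from $0$, and let

$$e:=\begin{pmatrix}1\\0\end{pmatrix},\quad \hat c:=\begin{pmatrix}0\\c\end{pmatrix},\quad J:=\begin{pmatrix}0&c^T\\-c&0\end{pmatrix},\quad G:=I+(b,-A)^T(b,-A).$$

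For a matrix $C$ with $d$ columns, and possibly no rows, let $K(C):=\{z\ge0\mid Cz\ge0\}$. Let $P(C)$ be the problem of maximizing $c^Tx$ subject to $(1,x)\in K(C)$. Consider the following system in vectors $\xi,\eta,\zeta,\lambda_1,\lambda_2,\lambda_3$ and a scalar $\kappa$:

$$\begin{gathered}
\xi,\eta,\zeta,\lambda_1,\lambda_2,\lambda_3\ge0,\qquad \eta_0\le0,\qquad C\xi\ge0,\quad C\eta\ge0,\quad C\zeta\ge0,\\
J\xi\ge C^T\lambda_1,\qquad G\xi-e+J\zeta\ge C^T\lambda_2,\qquad \eta-\hat c+\kappa e\ge C^T\lambda_3,
\end{gathered} \tag{6}$$

$$D(\xi,\eta):=\xi^T(G\xi-e)+\eta^T(\eta-\hat c)\le0. \tag{7}$$

**Lemma 1.** For every $C$ the following hold.

(i) The system (6)-(7) is solvable. All its solutions have $D(\xi,\eta)=0$ and share the same $\xi=\xi(C)$ and $\eta=\eta(C)$. We put $z(C):=\xi(C)+\eta(C)\in K(C)$.

(ii) If $P(C)$ is solvable, then $\eta(C)=0$ and $\xi(C)$ is a positive multiple of $(1,x)$, where $x$ minimizes $\|x\|^2+\|b-Ax\|^2$ over the solutions of $P(C)$. If $P(C)$ is unsolvable, then $\xi(C)=0$. If it is feasible and unsolvable, then $\eta(C)\ne0$.

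(iii) Some submatrix $B$ of at most $3d$ rows of $C$ has $z(B)=z(C)$.

(iv) If $P(C)$ is feasible, $C'$ is obtained by adding rows to $C$, and $C'z(C)\ge0$, then $z(C')=z(C)$.

**Proof.** (i) Write $K=K(C)$. By the Farkas lemma, its dual cone $K^*$ consists of the vectors that are $\ge C^T\lambda$ for some $\lambda\ge0$. By the same lemma and $J^T=-J$, the polyhedral cones

$$K_1:=\{z\in K\mid Jz\in K^*\},\qquad K_2:=\{z\in K\mid z_0=0\}$$

have the duals $K_1^*=K^*-JK$ and $K_2^*=K^*+\mathbb Re$. Hence $(\xi,\eta)$ extends to a solution of (6) exactly when

$$\xi\in K_1,\quad G\xi-e\in K_1^*,\quad \eta\in K_2,\quad \eta-\hat c\in K_2^*.$$

Both terms of $D$ are then nonnegative, so (7) says that both vanish. These are the necessary and sufficient optimality conditions for

$$\min_{\xi\in K_1}\ \tfrac12\xi^TG\xi-\xi_0\qquad\text{and}\qquad \min_{\eta\in K_2}\ \tfrac12\|\eta\|^2-\hat c^T\eta. \tag{8}$$

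Each of these strongly convex problems has exactly one solution.

(ii) We have $J(1,x)\in K^*$ exactly when $z_0\,c^Tx\ge c^Tx'$ for all $(z_0,x')\in K$. So $(1,x)\in K_1$ if and only if $x$ solves $P(C)$. On the ray through such a point, the first objective in (8) has the minimum

$$-\tfrac12\big(1+\|x\|^2+\|b-Ax\|^2\big)^{-1}.$$

It is positive at every nonzero point with $\xi_0=0$. This proves the assertions on $\xi(C)$. Next, $\eta(C)\ne0$ exactly when $K$ contains a point $(0,x')$ with $c^Tx'>0$. For feasible $P(C)$ this is equivalent to unsolvability.

(iii) Take a solution of (6)-(7). By Carathéodory's theorem each $\lambda_i$ can be replaced by a nonnegative vector with at most $d$ nonzero components and the same $C^T\lambda_i$. Delete the rows that none of the three vectors uses, and apply (i).

(iv) Suppose $P(C)$ is solvable. The point $x$ of (ii) is feasible for $P(C')$. So the solution set of $P(C')$ contains $x$ and lies in that of $P(C)$, and the computation in (ii) gives $z(C')=z(C)$.

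Otherwise $z(C)=\eta(C)\ne0$. This point lies in the smaller cone $K_2$ belonging to $C'$, so $\eta(C')=\eta(C)\ne0$. By (ii), $P(C')$ is unsolvable and $\xi(C')=0$. □

We now choose the relaxations. Let

$$a_j:=\frac{(b_j,-A_j)^T}{1+b_j^2+\|A_j\|^2},\qquad j=1,\dots,m,$$

so that $\|a_j\|\le\frac12$. If $\hat A$ has the rows $a_j^T$, then $P(\hat A)$ is problem (1). Call $C$ *valid* if its rows are nonnegative combinations of the $a_j^T$. For valid $C$, the problem $P(C)$ is a relaxation of (1). Put

$$L:=\lceil2\log_2(2m/\delta)\rceil,\qquad N:=3dL,\qquad R:=216d^2,\qquad \Lambda:=3m^2N.$$

For $1\le t\le N$, $1\le i\le R$ and $1\le j\le m$, draw independent integers $g_{tij}\in\{0,\dots,L\}$ with

$$\Pr(g_{tij}\ge s)=2^{-s},\qquad s=0,\dots,L.$$

Let $\sigma(s):=s^2/(1+s^2)$ for $s<0$ and $\sigma(s):=0$ for $s\ge0$. Let $T_h(p_1,\dots,p_s)$ be the probability that at least $h$ of $s$ independent events with probabilities $p_1,\dots,p_s$ occur. Thus $T_h=1$ for $h\le0$, $T_h=0$ for $h>s$, and

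$$T_h(p_1,\dots,p_s)=p_sT_{h-1}(p_1,\dots,p_{s-1})+(1-p_s)T_h(p_1,\dots,p_{s-1}). \tag{9}$$

On the unit cube, $T_h$ is positive exactly when at least $h$ of its arguments are positive.

For $t\le N$, let $C_t(z^1,\dots,z^{t-1})$ be the valid matrix with the $RL$ rows

$$\sum_{j=1}^m T_{l-g_{tij}}\big(\sigma(a_j^Tz^1),\dots,\sigma(a_j^Tz^{t-1})\big)\,a_j^T,\qquad 1\le i\le R,\quad 1\le l\le L. \tag{10}$$

The $L$ rows with a given $i$ form a *block*. Let $C_{N+1}$ consist of all the rows of $C_1,\dots,C_N$. Define recursively

$$z^t:=z\big(C_t(z^1,\dots,z^{t-1})\big),\qquad t=1,\dots,N+1. \tag{11}$$

**Lemma 2.** If (1) is solvable, then $z^{N+1}=z(\hat A)$ with probability at least $1-\delta$.

**Proof.** Every valid $C$ has $P(C)$ feasible, so Lemma 1(iv) applies throughout. Let $k_{tj}$ be the number of $s<t$ with $a_j^Tz^s<0$, and let $W_t:=\sum_j2^{k_{tj}}$. Then $W_1=m$ and

$$W_{t+1}-W_t=\sum_{j:\ a_j^Tz^t<0}2^{k_{tj}}.$$

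Fix $t\le N$, condition on the integers drawn for the earlier rounds, and suppose $W_t\le2^{L-1}$. The blocks of $C_t$ are independent and identically distributed. Imagine one more block, drawn independently in the same way. We bound from both sides the probability that $z^t$ violates one of its rows.

Let $C'$ consist of all $R+1$ blocks, and take $B$ for $C'$ from Lemma 1(iii). If block $i$ contains no row of $B$, then deleting it does not change $z(C')$, by Lemma 1(iv) applied to $B$. So at most $3d$ blocks are violated by the point computed from the other $R$ blocks. By symmetry, $z^t$ violates the extra block with probability at most $3d/(R+1)$.

For the lower bound, choose $l\in\{1,\dots,L\}$ with $2W_t\le2^l<4W_t$. In row $l$ of the extra block, $a_j$ has a positive coefficient exactly when its random integer is at least $l-k_{tj}$. These events are independent, and their probabilities $p_j=2^{k_{tj}-l}$ sum to at most $\frac12$. The probability that $a_j$ alone has a positive coefficient is therefore at least

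$$p_j/2\ge2^{k_{tj}}/(8W_t).$$

These last events are disjoint for different $j$. Hence, given $z^t$, the extra block is violated with probability at least $(W_{t+1}-W_t)/(8W_t)$.

Comparing the two bounds gives, conditionally on the earlier rounds,

$$E\,W_{t+1}\le\Big(1+\frac{24d}{R}\Big)W_t=\Big(1+\frac1{9d}\Big)W_t.$$

Let $\tilde W_t$ be the sequence $W_t$ frozen at its first value above $2^{L-1}$. Then

$$E\,\tilde W_{N+1}\le m\Big(1+\frac1{9d}\Big)^{3dL}\le m\exp(L/3)\le m2^{L/2}.$$

By Markov's inequality,

$$\Pr(W_{N+1}>2^{L-1})=\Pr(\tilde W_{N+1}>2^{L-1})\le2m2^{-L/2}\le\delta. \tag{12}$$

Now let $\bar z:=z(\hat A)$, and take a submatrix $\bar B$ of $\hat A$ from Lemma 1(iii). The point $\bar z=z(\bar B)$ satisfies every valid row. If $\bar Bz^t\ge0$, then Lemma 1(iv) shows that the matrix formed by $C_t$ and $\bar B$ has both $z^t$ and $\bar z$ as its point, so $z^t=\bar z$.

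Consequently, if none of $z^1,\dots,z^N$ equals $\bar z$, each of them violates a row of $\bar B$. Some row is then violated at least $N/(3d)=L$ times, and $W_{N+1}\ge2^L$. By (12), with probability at least $1-\delta$ some $z^t$ with $t\le N$ equals $\bar z$. In that case $z^{N+1}=\bar z$ by Lemma 1(iv). □

The next step is to express the recursion (11) by convex constraints. There are two obstacles: the entries (10) are not convex functions, and (6) multiplies them by unknowns. Both are overcome by using the fact that the strongly convex function $D$ vanishes at every solution of (6)-(7).

For each $t\le N+1$ take a copy $\xi^t,\eta^t,\dots$ of the unknowns of (6). For each $t\le N$ take two $RL\times d$ matrices of variables $X^t$ and $Y^t$, and let $X^{N+1}$ and $Y^{N+1}$ denote their stacks. Take one further variable $\omega$. We impose two groups of constraints.

(a) Let $t\le N$, and consider any entry $\Gamma$ of $C_t(\xi^1+\eta^1,\dots,\xi^{t-1}+\eta^{t-1})$ as a function of $U:=(\xi^s,\eta^s)_{s<t}$. Let $X$ and $Y$ be the corresponding entries of $X^t$ and $Y^t$. For each of the three pairs $(\ell,\Phi)=(X,\Gamma)$, $(-X,-\Gamma)$ and $(Y,\Gamma^2)$, require

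$$\ell+\big((|\ell|-\Lambda)_+\big)^2-\Phi(U)+\Lambda\sum_{s<t}D(\xi^s,\eta^s)\le0. \tag{13}$$

(b) For each $t\le N+1$, write (6)-(7) for the $t$-th copy with $C=X^t$. Replace each product $Xp$ of an entry $X$ and a scalar unknown $p$ by a new variable $\pi$. With $Y$ the corresponding entry of $Y^t$, require

$$\begin{pmatrix}1&X&p\\X&Y&\pi\\p&\pi&\omega\end{pmatrix}\succeq0, \tag{14}$$

where $\succeq0$ means positive semidefinite. After this replacement, (6) is linear.

**Lemma 3.** For all data and every draw the following hold.

(i) The left sides of (7) and (13) are convex and have Lipschitz continuous gradients. As functions of $(\xi,\eta)$ and of $(\ell,U)$ respectively, they have bounded level sets.

(ii) In every solution of (a)-(b) and for every $t\le N+1$, the matrix $X^t$ equals the matrix $C_t$ of the recursion (11), and the $t$-th copy solves (6)-(7) for that matrix.

(iii) The system (a)-(b) has a solution, which remains one when $\omega$ is increased.

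**Proof.** (i) The function $D$ is quadratic with Hessian $\succeq2I$, which settles (7).

For (13), note that $0\le\sigma\le1$, that $|\sigma'|\le1$, and that $\sigma'$ is Lipschitz with constant 2. The polynomial $T_h$ is affine in each argument and maps the unit cube into $[0,1]$. On the cube its first partial derivatives are therefore bounded by 1, and its mixed second partial derivatives by 2. It follows that each partial derivative of

$$\rho\mapsto T_h(\sigma(\rho_1),\dots,\sigma(\rho_{t-1}))$$

is bounded by 1 and is Lipschitz with constant 2 in each coordinate. So the gradient of this function has norm at most $\sqrt N$ and Lipschitz constant at most $2N$.

The linear map $U\mapsto(a_j^T(\xi^s+\eta^s))_{s<t}$ has operator norm at most 1. Summing over $j$ gives $|\Gamma|\le m$ and $\|\nabla\Gamma\|\le m\sqrt N$, and shows that $\nabla\Gamma$ has Lipschitz constant at most $2mN$. Hence $\nabla(\Gamma^2)=2\Gamma\nabla\Gamma$ has Lipschitz constant at most $6m^2N$.

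In all three cases, then, $|\Phi|\le\Lambda$ and $\nabla\Phi$ has Lipschitz constant at most $2\Lambda$. The Hessian of $\Lambda\sum_{s<t}D(\xi^s,\eta^s)$ is $\succeq2\Lambda I$. So the part of (13) that depends on $U$ is convex, has a Lipschitz continuous gradient, and tends to infinity with $\|U\|$. The part that depends on $\ell$ has the same properties.

(ii) We use induction on $t$. Suppose the assertion holds for all $s<t$. By Lemma 1(i), $D(\xi^s,\eta^s)=0$ and $\xi^s+\eta^s=z^s$ for these $s$. If $t\le N$, then (13) gives

$$X\le\Gamma,\qquad -X\le-\Gamma,\qquad Y\le\Gamma^2.$$

Thus $X^t=C_t$, and $Y\le X^2$ for each entry. For $t=N+1$ these two facts are inherited from the earlier rounds.

By taking a Schur complement, (14) is equivalent to

$$\begin{pmatrix}Y-X^2&\pi-Xp\\ \pi-Xp&\omega-p^2\end{pmatrix}\succeq0. \tag{15}$$

Since $Y\le X^2$, the upper left entry is zero, and hence $\pi=Xp$. So the $t$-th copy solves (6)-(7) with $C=C_t$.

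(iii) Follow the recursion (11), taking a solution of (6)-(7) in each round. Put $X=\Gamma$, $Y=\Gamma^2$ and $\pi=Xp$, and take $\omega$ at least as large as every $p^2$. Then (15) holds. So does (13), because $|\Phi|\le\Lambda$ and every $D(\xi^s,\eta^s)$ is zero. □

The last group of constraints uses one more variable $\tau$.

(c) With $\xi=\xi^{N+1}$, require

$$a_j^T\xi+\tau\ge0\quad(j=1,\dots,m),\qquad \begin{pmatrix}0&\tau\\ \tau&\omega\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\xi_0&1\\1&\omega\end{pmatrix}\succeq0. \tag{16}$$

We can now specify (5). The vector $w$ collects all the variables. The constraints $\Xi_i(w)\le0$ are the instances of (7) and (13). The constraints $M_i(w)\succeq0$ are all the others in (a)-(c), a linear inequality being a matrix inequality of order one.

**Theorem 1.** Let $A,b,c$ be arbitrary real data and let $0<\delta<1$. Assertions (i)-(iii) hold for every draw of the integers $g_{tij}$.

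(i) $F$ is convex and has a Lipschitz continuous gradient on $\mathbb R^\nu$, where

$$\nu\le12000\,(n+1)^4\,\lceil2\log_2(2m/\delta)\rceil^2.$$

(ii) $F$ is jointly continuous in $w$ and the data. It can be evaluated in one pass over the rows of $(A,b)$, with $O(\nu)$ operations per row and $O(\nu)$ eigenvalue computations of order at most three.

(iii) If (4) has a solution, then (1) and (2) are solvable. Every solution of (4) satisfies

$$\xi_0^{N+1}>0,\qquad \xi^{N+1}/\xi_0^{N+1}=(1,\bar x), \tag{17}$$

and also yields a solution of (2), given by (18) below.

(iv) If (1) is solvable, then (4) has a solution with probability at least $1-\delta$.

**Proof.** (i) Each term of the first sum in (5) is half the squared distance from an affine function of $w$ to the positive semidefinite cone. It is therefore convex with a Lipschitz continuous gradient.

Each term $\psi(\Xi)$ is convex, because $\psi$ is convex and nondecreasing and $\Xi$ is convex. Its gradient is

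$$\nabla\Xi-(1-\psi'(\Xi))\nabla\Xi.$$

By Lemma 3(i), the first part is Lipschitz. The second part is locally Lipschitz and vanishes outside $\{\Xi\le1\}$, which is compact in the variables of $\Xi$. So it too is Lipschitz.

The matrices $X^1,\dots,X^N$ have $S:=NRLd=648d^4L^2$ entries in all. Each entry accounts for 14 variables: $X$, $Y$, six products in its own round and six in round $N+1$. The vectors $\lambda_i$ have $6NRL\le3S$ components. The remaining variables number $(3d+1)(N+1)+2\le S$. Thus $\nu\le18S$, which gives the bound.

(ii) Continuity is clear from the formulas. For row $j$, compute the numbers $\sigma(a_j^T(\xi^s+\eta^s))$ and then, by (9), all the required values $T_h$ with $h\le L$. Add the contribution of the row to the $S$ sums in (10), to $G$, and to the penalty for (16). This takes $O(S)$ operations. The rest of the evaluation takes $O(S)$ operations and eigenvalue computations, and $S\le\nu$.

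(iii) We have $F\ge0$, with equality exactly at the solutions of (a)-(c). We first show that $\inf F=0$ for all data. Take the solution of Lemma 3(iii), and fix $\tau$ so large that the linear inequalities in (16) hold. Since $\xi_0\ge0$, for $\omega>0$ the two matrices in (16) become positive semidefinite when $\tau^2/\omega$ and $1/\omega$ are added to their upper left entries. Hence

$$F\le\frac{\tau^4+1}{2\omega^2}\longrightarrow0\qquad\text{as }\omega\to\infty.$$

So the solutions of (4) are exactly the solutions of (a)-(c).

Take such a solution, and write $C=C_{N+1}$ and $\xi=\xi^{N+1}$. By Lemmas 3(ii) and 1(i), $\xi=\xi(C)$. The matrix inequalities in (16) force $\tau=0$ and $\xi_0>0$. By Lemma 1(ii), $\xi/\xi_0=(1,x)$, where $x$ minimizes $\|x\|^2+\|b-Ax\|^2$ over the solutions of the relaxation $P(C)$. By (16), $x$ is feasible for (1). The optimal set of (1) therefore contains $x$ and lies in that of $P(C)$, so $x=\bar x$.

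Let $\lambda_1$ belong to round $N+1$. Substituting (10) and collecting the coefficient of each $(b_j,-A_j)^T$ gives an explicit $u\ge0$ with

$$C^T\lambda_1=\xi_0\,(b,-A)^Tu. \tag{18}$$

The inequality $J\xi\ge C^T\lambda_1$ now reads $c^T\bar x\ge b^Tu$ and $A^Tu\ge c$. So $u$, with its slack, solves (2).

(iv) By Lemma 2, with probability at least $1-\delta$ the point $z^{N+1}$ is a positive multiple of $(1,\bar x)$. Lemma 1(ii) then gives $\xi(C_{N+1})=z^{N+1}$. The solution of Lemma 3(iii), with $\tau=0$ and $\omega$ large, satisfies (16). It is a zero of $F$. □

The least-norm dual solution can now be found by the duality argument of [10], again with no parameter.

**Corollary 1.** Let $\bar x$ be obtained from (17), and put $\bar y=b-A\bar x$. Then the convex piecewise quadratic function

$$\tfrac12\sum_{j:\ \bar y_j=0}\big((A_jp)_+\big)^2+\tfrac12\sum_{i:\ \bar x_i=0}\big((-p_i)_+\big)^2-c^Tp \tag{19}$$

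has a minimizer $p\in\mathbb R^n$. At any minimizer, $\bar u_j=(A_jp)_+$ when $\bar y_j=0$, and $\bar v_i=(-p_i)_+$ when $\bar x_i=0$. The other components of $(\bar u,\bar v)$ are zero.

**Proof.** The solutions of (2) are its feasible points that are complementary to $(\bar x,\bar y)$. After deleting the components that must vanish, they form a nonempty set $\{s\ge0\mid Hs=c\}$, and (19) is $\frac12\|(H^Tp)_+\|^2-c^Tp$. By the Kuhn-Tucker conditions, $s$ is the least-norm point of this set if and only if $Hs=c$ and $s=(H^Tp)_+$ for some $p$. The gradient of (19) is $H(H^Tp)_+-c$, and the assertions follow. □

Problem (2) has the form (1) with data $(-A^T,-c,-b)$, so the roles of $m$ and $n$ can be exchanged. For any solvable pair (1)-(2), the whole vector $(\bar x,\bar u,\bar v,\bar y)$ is thus obtained with probability at least $1-\delta$ from two successive unconstrained minimizations. Together they have

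$$O\big(\min(m,n)^4\log^2(2\max(m,n)/\delta)\big)$$

variables.

## 3. The number of variables needed by a sum of squared plus-functions

The function (3) has the form

$$h^Tw+\tfrac12\sum_i\big((f_i^Tw+\gamma_i)_+\big)^2,\qquad w\in\mathbb R^\nu. \tag{20}$$

This form includes ordinary squares, since $s^2=(s_+)^2+((-s)_+)^2$. We show that Theorem 1 has no analogue for it, however many terms are allowed. The sign argument is the one which shows that an open orthant in $\mathbb R^k$ cannot be described by fewer than $k$ strict polynomial inequalities [2].

**Theorem 2.** Fix $m$ and $n$, and consider a finite family of functions (20), each with finitely many terms. Let their coefficients be rational functions of $(A,b,c)$ with nowhere vanishing denominators. Suppose that, for all data, (1) is solvable if and only if some member of the family has a minimizer. Then $\nu\ge m+n$.

**Proof.** A function (20) has a minimizer exactly when $-h$ is a nonnegative combination of the $f_i$. Necessity follows by setting the gradient to zero. Conversely, such a representation makes (20) bounded below. Minimizing (20) is equivalent to minimizing $h^Tw+\frac12\|s\|^2$ subject to $s_i\ge f_i^Tw+\gamma_i$. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [6].

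Put $A=0$, $k=m+n$ and $q=(-c,b)\in\mathbb R^k$. Then (1) is solvable exactly when $q\ge0$. For each member form the matrix $(h,f_1,f_2,\dots)$. Let $\mathcal M$ be the finite set of all minors of these matrices that are not identically zero as rational functions of $q$. Choose an integer $\beta\ge2$ larger than the degrees of their numerators and denominators. For $\varepsilon\in\{-1,1\}^k$ and $\theta>0$, define

$$q(\varepsilon)_i:=\varepsilon_i\,\theta^{\beta^{i-1}},\qquad i=1,\dots,k.$$

Distinct monomials of degree less than $\beta$ give distinct powers of $\theta$. Fix $\theta$ so small that the lowest power dominates in every numerator and denominator. Then each $\phi\in\mathcal M$ is nonzero at every $q(\varepsilon)$. Moreover, with $\mathbf 1$ the vector of ones, the sign of $\phi(q(\varepsilon))/\phi(q(\mathbf 1))$ is the product of a fixed subset of the $\varepsilon_i$. In particular, every submatrix has the same rank at all the points $q(\varepsilon)$.

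Since $q(\mathbf 1)>0$, some member has a minimizer there. By Carathéodory's theorem, at that point

$$-h=\sum_{i\in\mathcal I}\mu_if_i,\qquad \mu_i>0,$$

with linearly independent $f_i$. Thus $|\mathcal I|\le\nu$. By the constancy of ranks, a unique representation with the same index set exists at every $q(\varepsilon)$. By Cramer's rule each $\mu_i$ is, up to a fixed sign, a quotient of two members of $\mathcal M$. Hence

$$\varepsilon\mapsto\big(\operatorname{sign}\mu_i(q(\varepsilon))\big)_{i\in\mathcal I}$$

is a group homomorphism from $\{-1,1\}^k$ to $\{-1,1\}^{|\mathcal I|}$.

If $\nu<k$, its kernel contains some $\varepsilon\ne\mathbf 1$. All the $\mu_i$ are positive at $q(\varepsilon)$, so the same member has a minimizer there. But $q(\varepsilon)$ has a negative component, so (1) is unsolvable. This is a contradiction. □

For a family with one member, Theorem 2 shows that (3) is within one variable of the best possible function of its kind. The theorem also covers randomized constructions. Indeed, by Theorem 1(iii)-(iv), the finitely many functions $F$ arising from the possible draws detect solvability in exactly the sense assumed.

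## 4. Computational implications

Problem (4) is a smooth convex problem to which the gradient method applies as it does to (3). For fixed $n$ and $\delta$, an iterate has $O(\log^2(2m))$ components instead of more than $m$. The data are needed only for forming sums over the rows, and these can be computed separately on any partition of the constraints.

We do not claim a faster way of solving linear programs. The constant in Theorem 1(i) is large, and an evaluation of $F$ costs more than an evaluation of (3). Also, $\inf F=0$ even when (1) is unsolvable, so a small value of $F$ is not by itself a certificate of accuracy. Theorem 1 concerns exact minimizers and the dimension of the space in which they lie.

Two questions are left open. The first is whether the random integers can be dispensed with. The second is whether (4) and (19) can be merged into a single minimization with a comparable number of variables.
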